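# Streaming Min-Max Hypergraph Partitioning Has No Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming min-max hypergraph partitioning, items arrive one at a time, each with a set of topics. Every item must be placed irrevocably on one of $k$ components, so that no component covers too many topics. The problem has been analyzed on random inputs with hidden clusters. We ask whether a comparable guarantee is possible on arbitrary inputs, and show that it is not: on streams of $n$ items, every randomized algorithm has competitive ratio at least
$$(\log n)^{(1/4-o(1))\log\log n}.$$
The bound is unconditional, and allows unlimited time and memory. It holds when every item has two topics, and when the input has a perfectly balanced partition that stores each topic $1+o(1)$ times on average. It therefore also applies to the replication factor in streaming edge (vertex-cut) partitioning. The proof constructs superpolylogarithmically many graphs from multiplicity codes. Each is sparse on all small vertex sets, while their union splits into small dense clusters that cannot be predicted.

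## 1 Introduction

When a data set is spread over many servers, each server needs a copy of everything that its share of the data refers to. A server holding a query needs the streams that the query reads, and a server holding an edge of a graph needs both endpoints. Placing related data together saves copies. In large systems this placement is often made in a single pass, before most of the data has been seen [1, 4, 11].

**Problem Definition.** Alistarh, Iglesias and Vojnovic [1] formalized this task as *streaming min-max hypergraph partitioning*. Each *item* needs a set of *topics*, and is assigned on arrival to one of $k$ *components*. A component pays once for each distinct topic that its items need. The objective is to minimize the largest payment. If every item has two topics, then items are edges, topics are vertices, and we obtain the edge partitioning problem of distributed graph processing.

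The analysis in [1] concerns a greedy rule on random inputs with hidden clusters. It leaves open the question behind that model. If an input has a good partition, can a streaming algorithm find a comparable one, with no assumption on how the input was generated?

There are reasons to expect a polylogarithmic competitive ratio. Disjoint clusters can be handled in any arrival order with a logarithmic loss (Proposition 2). Polylogarithmic ratios are also known for load balancing under arbitrary symmetric norms [9].

**Contribution.** We show that no streaming algorithm has a polylogarithmic competitive ratio (Theorem 1). To our knowledge, this is the first unconditional lower bound for the problem that is superlogarithmic in the input size.

The hard inputs are almost perfectly clustered. They are graphs on $m$ topics whose edges split into $k$ equal parts, each covering $(1+o(1))m/k$ topics. With high probability, any streaming algorithm exceeds this cost by a factor $(\log n)^{(1/4-o(1))\log\log n}$. Polylogarithmically many times more components do not help. Nor does replacing the maximum by the replication factor under a balance constraint, which is the usual objective in edge partitioning.

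The stream is divided into rounds, and each round reveals one coefficient of a hidden polynomial. Hoppenworth, Long, Mahabadi and Tarnawski [7] recently used a hidden polynomial in this way for online directed network design. Partitioning raises a difficulty that their problem does not have. Components are interchangeable, so an algorithm may ignore the polynomial and pack each round around whatever dense subgraphs that round contains. Our main task is to construct many rounds, none of which contains a small dense subgraph.

## 2 Problem Definition and Basic Results

We fix the model and record three elementary bounds, for which we claim no novelty. Logarithms are to base two.

**Input.** The input is a sequence of $n$ items, each a nonempty set of topics, together with an integer $k$. We write $m$ for the number of topics that occur. In a *graph input*, every item has exactly two topics.

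**The Problem.** Given an assignment of items to components, let $S_j$ be the union of the items on component $j$. The *cost* of that component is $|S_j|$. The *total cost* is $\sum_j|S_j|$, and the *replication factor* is the total cost divided by $m$. Let $\mathrm{OPT}$ be the least value of $\max_j|S_j|$ over assignments to $k$ components. Every topic is stored somewhere, so $\mathrm{OPT}\ge m/k$.

A *streaming algorithm* assigns each item before seeing the next one. We place no limit on its time or memory. A randomized algorithm is *$c$-competitive* if its expected maximum cost is at most $c\cdot\mathrm{OPT}$ on every stream fixed in advance.

**Basic Results.** The first bound is the standard grid rule; see [15] for refinements.

**Proposition 1.** *On graph inputs with a known set of topics, there is an $O(\sqrt k)$-competitive algorithm.*

*Proof.* Split the topics evenly into $\lfloor\sqrt k\rfloor$ groups, and use one component for each pair of groups. Every cost is $O(1+m/\sqrt k)$. ∎

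A *piece* is a maximal set of topics connected by the items seen so far. Inputs with small pieces can be handled by merging small pieces into large ones, as in [5].

**Proposition 2.** *If every piece has at most $L$ topics, a deterministic algorithm achieves maximum cost at most $2L+2(1+\log L)m/k$.*

*Proof.* A piece $C$ has rank $\lfloor\log|C|\rfloor$. When an item arrives, consider the piece that now contains it, and let $i$ be its rank. If this piece contains a previous piece of rank $i$, it inherits that piece's reservation. Otherwise it reserves $2^{i+1}$ slots on the component with the fewest reserved slots. The item goes to the component holding the reservation.

All items placed under one reservation lie in a single piece of rank $i$, so their topics fit. Pieces that open reservations of the same rank are disjoint, so each rank reserves at most $2m$ slots. No component exceeds the average by more than one reservation, which has size at most $2L$. ∎

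Both bounds are attained on disjoint clusters.

**Proposition 3.** *For every $k\ge2$ there are graph inputs, consisting of $k$ pieces of equal size and having $\log n=\Theta(\sqrt k)$, on which every randomized algorithm has ratio $\Omega(\sqrt k)$.*

*Proof.* Take $k$ disjoint hypercubes of dimension $\ell=\lfloor\sqrt k\rfloor$, and label their $m=k2^\ell$ vertices uniformly at random. Then $\mathrm{OPT}=m/k$. Round $i$ presents the perfect matching in direction $i$, sorted by label. By symmetry, given the earlier rounds, the partner of a topic is uniform among the at least $m/2$ topics outside its current piece.

Suppose that a round starts with all costs at most $m/(2\sqrt k)$. Then at most $m^2/8$ pairs of topics share a component. In expectation, at least $m/4$ of the $m/2$ new edges are not such pairs, and each of these raises the total cost. Hence either the maximum cost exceeds $m/(2\sqrt k)$ with probability at least $1/2$, or the expected total cost is at least $\ell m/8$. ∎

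These inputs have size exponential in $\sqrt k$, and force only a ratio of $\Omega(\log n)$. We now turn to the dependence on the input size.

## 3 The Hard Input and the Lower Bound

**Parameters.** Fix an integer $D\ge5$. Let $H=2^D$ and $T=H^D=2^{D^2}$, and choose a prime $q$ with $T^3\le q\le2T^3$. Set
$$P=q^{DH},\qquad s=12D^32^D,\qquad \Delta=\lceil Hq^D/T\rceil,\qquad R=\frac{T}{4H}.$$
We will use the inequalities
$$P^3\le2^s\qquad\text{and}\qquad 2^DD^2s^2\le T^2. \tag{1}$$
The first follows from $\log q\le4D^2$. The second reads $144D^88^D\le4^{D^2}$, which holds for $D\ge5$.

**Views.** We work in the polynomial ring $\mathbb F_q[u]$. For $c\in\mathbb F_q$, put $\varphi(c)=(u-c)^s$. A *view* is a multilinear polynomial
$$g=\sum_{I\subseteq[D]}g_I\prod_{i\in I}Y_i,\qquad g_I\in\mathbb F_q[u],\qquad \deg g_I\le(D-|I|)s.$$
For $y\in\mathbb F_q^D$, write $g\langle y\rangle=g(\varphi(y_1),\dots,\varphi(y_D))$. This is a polynomial in $u$ of degree at most $Ds$.

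The *top coefficient* $g_{[D]}$ lies in $\mathbb F_q$. Let $V_a$ be the set of views with top coefficient $a$. These sets all have the same size, which we take as the number of components:
$$k=|V_a|=q^{\,sD2^{D-1}+2^D-1}.$$

**Keys and Cubes.** A *key* is a matrix $x\in\mathbb F_q^{D\times H}$, so there are $P$ keys. The $T$ rounds are indexed by $t\in[H]^D$. Round $t$ selects one entry from each row of a key:
$$x_t=(x_{1,t_1},\dots,x_{D,t_D}).$$
A *$t$-cube* is a set of $q^D$ keys obtained by fixing all the other entries. For each $t$, the $t$-cubes partition the keys.

**Topics and Items.** There are two kinds of topics.

- A *shared topic* is a pair $(x,v)$, where $x$ is a key and $v\in\mathbb F_q[u]$ has degree at most $Ds$.
- A *private topic* is a tuple $(t,C,g,b)$, where $C$ is a $t$-cube, $g$ is a view, and $b\in[\Delta]$.

The bipartite graph $G_{t,a}$ joins each private topic $(t,C,g,b)$ with $g\in V_a$ to the $q^D$ shared topics
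$$(x,\ g\langle x_t\rangle),\qquad x\in C.$$
It has $kP\Delta$ edges. Let $G_t=\bigcup_{a\in\mathbb F_q}G_{t,a}$. This union is edge-disjoint, since different values of $a$ use different private topics.

**Definition 1** (Hidden Polynomial Stream). *Choose independent uniform values $z_t\in\mathbb F_q$ for $t\in[H]^D$. The stream $\mathsf{HP}(D)$ runs through the rounds in lexicographic order. In round $t$ it presents the edges of $G_{t,z_t}$, in an order fixed in advance for that graph.*

The stream has $n=TkP\Delta$ items. Every shared topic occurs, because $g_\emptyset$ is an arbitrary polynomial of degree at most $Ds$. The number $m$ of topics therefore does not depend on the values $z_t$.

### 3.1 The Lower Bound Theorem

**Theorem 1** (The Lower Bound Theorem). *The graph input $\mathsf{HP}(D)$ has the following properties, where*
$$R=2^{D^2-D-2}=(\log n)^{(1/4-o(1))\log\log n}\qquad\text{as }D\to\infty.$$

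1. *Its items can always be partitioned into $k$ components, each with exactly $n/k$ items and cost at most $(1+2^{-D})m/k$.*
2. *Let a randomized streaming algorithm use any number of components. With probability at least $1-2^{-D^2}$, either its total cost is at least $Rm$, or one of its components has cost greater than $2Rn/k$.*

**Remarks.** The algorithm may know the entire construction, apart from the values $z_t$ of future rounds. It may also read a whole round before assigning any item of that round. The stream does not depend on the algorithm's choices.

**Corollary 1.** *On $\mathsf{HP}(D)$, the following hold with probability at least $1-2^{-D^2}$.*

1. *An algorithm using at most $\nu k$ components, where $\nu\ge1$, has maximum cost at least $\frac{R}{2\nu}\mathrm{OPT}$.*
2. *An algorithm placing at most $Rn/k$ items on each component has replication factor at least $R$. Offline, exact balance is possible with replication factor at most $1+2^{-D}$.*

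*In particular, every randomized algorithm for streaming min-max hypergraph partitioning has competitive ratio at least $(\log n)^{(1/4-o(1))\log\log n}$ for infinitely many $n$.*

*Proof.* Since $m\le2n$, either alternative in Theorem 1 gives a component of cost at least $Rm/(\nu k)$. Also $\mathrm{OPT}\le2m/k$, which proves the first claim. For the second, a component with at most $Rn/k$ items has cost at most $2Rn/k$, so the total cost must be at least $Rm$. ∎

### 3.2 Proof Overview

**Step 1: The Hidden Partition.** The values $z_t$ are the leading coefficients of a polynomial function on the keys. Its lower-order terms give $k$ variants, one for each component. A component stores the $P$ values of its variant once, and reuses them in all $T$ rounds.

**Step 2: A Single Round Is Sparse.** Every set $U$ of at most $P^2$ topics spans at most $\Delta|U|$ edges of $G_t$. The graph $G_t$ contains all $q$ possible versions of round $t$, so this also limits what can be prepared before $z_t$ is known.

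**Final Step: Paying in Every Round.** By Step 2, each version of a round requires $kP$ stored topics, and different versions cannot share this expense. The topics stored earlier can therefore help with only a few of the $q$ versions. With high probability the algorithm pays $kP/2$ again in every round.

## 4 Complete Proof of the Lower Bound Theorem

### 4.1 Step 1: The Hidden Partition

**Lemma 1.** *Part 1 of Theorem 1 holds, and $m\le2HkP$.*

*Proof.* Put $\sigma_i(x)=\sum_{h=1}^H\varphi(x_{i,h})$. We index the components by $w\in V_0$, and define
$$f_w(x)=\sum_{r\in[H]^D}z_r\prod_{i=1}^D\varphi(x_{i,r_i})+w(\sigma_1(x),\dots,\sigma_D(x)). \tag{2}$$

Fix a round $t$ and a $t$-cube $C$. In (2), replace each $\varphi(x_{i,t_i})$ by the variable $Y_i$, and give the other entries of $x$ their fixed values on $C$. Call the result $g_w^{t,C}$. By construction,
$$g_w^{t,C}\langle x_t\rangle=f_w(x)\qquad\text{for all }x\in C. \tag{3}$$

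We claim that $w\mapsto g_w^{t,C}$ is a bijection from $V_0$ to $V_{z_t}$. In the first sum of (2), each factor has become either a variable $Y_i$ or a polynomial in $u$ of degree $s$. Only the term $r=t$ contains all $D$ variables. This sum is therefore a member of $V_{z_t}$, and it does not depend on $w$.

The last term has become $w(Y_1+e_1,\dots,Y_D+e_D)$, for fixed polynomials $e_i$ of degree at most $s$. For $I\subseteq J$, the contribution of $w_J$ to the coefficient of $\prod_{i\in I}Y_i$ has degree at most
$$(D-|J|)s+(|J|-|I|)s=(D-|I|)s.$$
The top coefficient is unchanged. Thus shifting by $(e_i)$ maps $V_0$ into itself, and shifting by $(-e_i)$ is its inverse. This proves the claim.

Assign to component $w$ all edges at the private topics $(t,C,g_w^{t,C},b)$, over all $t$, $C$ and $b$. By the claim, every item is assigned exactly once, and each component receives $TP\Delta=n/k$ items.

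By (3), the shared topics on component $w$ are the $P$ pairs $(x,f_w(x))$. The component also has $\theta P$ private topics, where $\theta=T\Delta/q^D$ lies in $[H,H+1]$. No private topic is on two components, so
$$k\theta P\le m\le k(\theta+1)P\le2HkP.$$
The cost of each component is $(\theta+1)P\le(1+1/H)m/k$. ∎

### 4.2 Step 2: A Single Round Is Sparse

We first show that reduction modulo $\varphi(c)$ is almost injective on any small set of polynomials. This is a form of the theorem of Kalev and Ta-Shma [8] that multiplicity codes are lossless expanders. We give a short version of their differential-equation argument.

**Lemma 2.** *Let $F\subseteq\mathbb F_q[u]$ consist of at most $2^DP^2$ polynomials, each of degree at most $Ds$. One can choose sets $E_f\subseteq\mathbb F_q$ for $f\in F$, with $|E_f|\le Ds^2$, such that for all distinct $f,h\in F$,*
$$f\equiv h\pmod{\varphi(c)}\quad\Longrightarrow\quad c\in E_f\cup E_h.$$

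*Proof.* We use induction on $|F|$, the empty case being trivial. It suffices to find one $f\in F$ and a set $E_f$ of size at most $Ds^2$ such that, for $c\notin E_f$, no other member of $F$ is congruent to $f$ modulo $\varphi(c)$. We then remove $f$ and continue.

For a multilinear polynomial $Q\in\mathbb F_q[Z_0,\dots,Z_{s-1}]$, write
$$Q[f]=Q(f,f',\dots,f^{(s-1)})\in\mathbb F_q[u],$$
where the derivatives are formal derivatives in $u$. For $f\in F$, this has degree at most $Ds^2$.

Requiring $Q[f]=0$ for all $f\in F$ gives a homogeneous linear system in the $2^s$ coefficients of $Q$. By (1), the number of equations is at most
$$2^DP^2(Ds^2+1)\le T^2P^2<P^3\le2^s.$$
So there is a nonzero solution. Since $F$ is nonempty, no nonzero solution is constant.

Choose a nonzero solution $Q$ for which the largest index $j$ of an occurring variable is as small as possible. Write
$$Q=Q_0+Z_jQ_1,$$
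where $Q_0$ and $Q_1\ne0$ involve only $Z_0,\dots,Z_{j-1}$. By the choice of $j$, the polynomial $Q_1$ is not a solution. Pick $f\in F$ with $Q_1[f]\ne0$, and let $E_f$ be the set of roots of $Q_1[f]$ in $\mathbb F_q$. Then $|E_f|\le Ds^2$.

Suppose that $c\notin E_f$, and that some $h\in F\setminus\{f\}$ is congruent to $f$ modulo $\varphi(c)$. Let $e$ be the order to which $h-f$ vanishes at $c$. By (1),
$$j<s\le e\le Ds<q.$$
Since $q$ is prime, $(h-f)^{(i)}$ vanishes at $c$ to order exactly $e-i$ for each $i\le j$. In particular, $h^{(i)}\equiv f^{(i)}$ modulo $(u-c)^{e-j+1}$ for every $i<j$. It follows that
$$0=Q[h]-Q[f]\equiv(h-f)^{(j)}\,Q_1[f]\pmod{(u-c)^{e-j+1}}.$$
But $Q_1[f]$ does not vanish at $c$, so the product on the right vanishes there to order exactly $e-j$. This is a contradiction. ∎

We pass from polynomials to views by substituting one variable at a time.

**Lemma 3.** *Every set $W$ of at most $P^2$ views satisfies*
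$$\sum_{y\in\mathbb F_q^D}\bigl|\{g\langle y\rangle:g\in W\}\bigr|\ \ge\ \Bigl(1-\frac1T\Bigr)q^D|W|.$$

*Proof.* Fix $i\in[D]$ and values $y_1,\dots,y_{i-1}$. Let $W'$ be the set obtained from $W$ by substituting $\varphi(y_1),\dots,\varphi(y_{i-1})$ for the first $i-1$ variables. Its members are multilinear in $Y_i,\dots,Y_D$, with coefficients of degree at most $Ds$. Let $W'_c$ be the image of $W'$ under the further substitution $Y_i=\varphi(c)$. We claim that
$$\sum_{c\in\mathbb F_q}|W'_c|\ge(q-2^DDs^2)\,|W'|. \tag{4}$$

Let $F$ be the set of all coefficients of members of $W'$, including any zero coefficients. Then $|F|\le2^DP^2$, so Lemma 2 applies. Call $c$ *good* for $g\in W'$ if $c\notin E_f$ for every coefficient $f$ of $g$. Each $g$ has at least $q-2^DDs^2$ good values.

Take $g=\alpha+Y_i\beta$ and $\tilde g=\tilde\alpha+Y_i\tilde\beta$ in $W'$, where $\alpha,\beta,\tilde\alpha,\tilde\beta$ do not involve $Y_i$. Suppose that $c$ is good for both, and that
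$$\alpha+\varphi(c)\beta=\tilde\alpha+\varphi(c)\tilde\beta.$$
Corresponding coefficients of $\alpha$ and $\tilde\alpha$ are congruent modulo $\varphi(c)$, so they are equal by Lemma 2. Cancelling $\varphi(c)$ then gives $\beta=\tilde\beta$. The substitution is thus injective on those $g$ for which $c$ is good. Counting good pairs $(g,c)$ proves (4).

Applying (4) for $i=1,\dots,D$, the sum in the lemma is at least
$$(q-2^DDs^2)^D|W|\ \ge\ \Bigl(1-\frac{2^DD^2s^2}{q}\Bigr)q^D|W|.$$
The result follows from (1) and $q\ge T^3$. ∎

**Lemma 4** (Sparsity). *For every round $t$, every set $U$ of at most $P^2$ topics contains both endpoints of at most $\Delta|U|$ edges of $G_t$.*

*Proof.* Fix a $t$-cube $C$ and an index $b\in[\Delta]$. Let $U_C$ be the set of shared topics in $U$ whose key lies in $C$, and let
$$W_{C,b}=\{g:(t,C,g,b)\in U\}.$$

There are $q^D|W_{C,b}|$ edges at the corresponding private topics. By Lemma 3, they reach at least $(1-1/T)q^D|W_{C,b}|$ distinct shared topics. We can therefore delete at most $q^D|W_{C,b}|/T$ of these edges so that the remaining ones have distinct shared endpoints. Hence at most
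$$|U_C|+\frac{q^D}{T}|W_{C,b}|$$
of the original edges have their shared endpoint in $U$.

Now sum over $C$ and $b$. The $t$-cubes are disjoint, so each shared topic of $U$ contributes $\Delta$. Each private topic contributes at most $q^D/T\le\Delta$. ∎

### 4.3 Final Step: Paying in Every Round

The algorithm's random choices are independent of the stream. We may condition on them, and so assume that the algorithm is deterministic. Put $B=2Rn/k$. Since $2RT\le q$ and $\Delta\le q^D$,
$$qB=2qRTP\Delta\le q^{D+2}P\le P^2. \tag{5}$$

Call a round *cheap* if all of the following hold:

- the total cost at its start is at most $TkP/2$;
- the total cost rises by at most $kP/2$ during the round;
- every component has cost at most $B$ at its end.

**Lemma 5.** *Conditioned on any outcome of the earlier rounds, round $t$ is cheap with probability at most $T/q$.*

*Proof.* The earlier rounds determine the topic sets $S_j$ at the start of round $t$. Let $S_j^a\supseteq S_j$ be the topic sets at its end when $z_t=a$. Let $A$ be the set of values $a$ that make the round cheap. We may assume that $A$ is nonempty.

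Superimpose these possible executions by setting
$$U_j=\bigcup_{a\in A}S_j^a.$$
By (5), $|U_j|\le qB\le P^2$. Moreover,
$$\sum_j|U_j|\le\sum_j|S_j|+\sum_{a\in A}\sum_j|S_j^a\setminus S_j|\le(T+|A|)\frac{kP}{2}.$$

For $a\in A$, every edge of $G_{t,a}$ is assigned to a component in the execution with $z_t=a$. Both of its endpoints therefore lie in some $U_j$. The graphs $G_{t,a}$ are edge-disjoint subgraphs of $G_t$, so Lemma 4 gives
$$|A|\,kP\Delta\ \le\ \Delta\sum_j|U_j|\ \le\ (T+|A|)\frac{kP\Delta}{2}.$$
Thus $|A|\le T$. The value $z_t$ is uniform in $\mathbb F_q$ and independent of the earlier rounds, which proves the lemma. ∎

**Final Argument.** By Lemma 5, some round is cheap with probability at most $T^2/q\le2^{-D^2}$. Suppose that no round is cheap, and that every component ends with cost at most $B$. Costs never decrease. So either the total cost exceeded $TkP/2$ at the start of some round, or it rose by more than $kP/2$ in each of the $T$ rounds. In both cases, by Lemma 1, the final total cost exceeds
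$$\frac{TkP}{2}\ge\frac{Tm}{4H}=Rm.$$
This proves part 2 of Theorem 1.

It remains to express $R$ in terms of $n$. We have $\log k=\Theta(D^64^D)$ and $\log(n/k)=O(D^32^D)$. Hence $\log\log n=2D+O(\log D)$, and
$$\log R=D^2-D-2=\Bigl(\frac14-o(1)\Bigr)(\log\log n)^2.$$
This completes the proof of Theorem 1. ∎

## 5 Related Work

The streaming problem was introduced in [1], as an instance of the submodular load balancing problem of Svitkina and Fleischer [14]. Bin packing with the same coverage cost models virtual machines that share memory pages [12]. Corollary 1 also rules out a polylogarithmic online ratio for that problem, even with polylogarithmically larger bins.

Balanced edge partitioning was studied in [2], and streaming heuristics for it appear in [4, 11]. Stanton [13] proved strong lower bounds for streaming vertex partitioning under the edge-cut objective. There the optimum can be very small, whereas our objective charges for every topic at least once. For online graph partitioning with migration and disjoint hidden clusters, polylogarithmic ratios are known [5, 6]. Kesselheim, Molinaro, Patton and Singla [9] obtain polylogarithmic ratios for scheduling when machine loads and their aggregate are symmetric norms. Theorem 1 shows that no such guarantee holds for coverage loads, even on identical machines.

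The closest work is that of Hoppenworth, Long, Mahabadi and Tarnawski [7]. They prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online Min-Rep and Directed Steiner Network. Our input follows the same plan as theirs: a hidden polynomial, one fresh value per round, point values reused across rounds, and local restrictions used in one round only.

Their bound is larger, but their construction does not carry over directly to partitioning. They use polynomials on lines over a field of size $q$. A component holding the $q^2$ point-value pairs of one line could serve every polynomial on that line, so the analogue of Lemma 4 fails. This is why we use polynomial-valued symbols and replace lines by cubes. We also need lower-order terms that match components bijectively to views, since a partition must serve every view.

Reading a coefficient from a $D$-dimensional cube is familiar from the private information retrieval scheme of Chor, Goldreich, Kushilevitz and Sudan [3]. The method behind Lemma 2 is due to Kalev and Ta-Shma [8], building on Kopparty [10].

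## 6 Conclusion

Irrevocable decisions alone make min-max hypergraph partitioning superpolylogarithmically hard, even on graphs with an almost perfect partition. A polylogarithmic guarantee must therefore assume more than the existence of good clusters, for instance something about their overlap or about the arrival order.

We have not determined the optimal ratio. Our lower bound is asymptotic, is smaller than every power of $n$, and uses $k=n^{1-o(1)}$ components. The main open question is whether a polynomial lower bound holds, or whether some algorithm achieves ratio $n^{o(1)}$. The few shared topics in our input belong to very many clusters, so it is also natural to ask what can be achieved when each topic belongs to a bounded number of them.
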